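\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sm}{\prec_{\rm SM}}
\newcommand{\pqd}{\prec_{\rm PQD}}

\title{Dependence comparisons of order statistics from two heterogeneous hazard ordered samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$ be two samples of independent, not necessarily identically distributed, random variables. Suppose that within each sample the distribution functions are continuous and strictly increasing on a common interval of support, and that the variables increase in both the hazard rate and the reversed hazard rate orders. It is shown that if the $X$'s are more heterogeneous than the $Y$'s in the sense of Lehmann's ordering of experiments, then the copula of $(X_{1:n},\ldots,X_{n:n})$ is smaller than that of $(Y_{1:n},\ldots,Y_{n:n})$ in the supermodular order. Lehmann's condition is also necessary if the comparison is to hold for every subsample. Under this condition, Kendall's $\tau$ and Spearman's $\rho$ are strictly smaller for every pair of order statistics, unless the two models differ only by an increasing transformation. For two proportional hazards models the condition compares the ratios of consecutive hazard rates. Majorization cannot replace it, and the corresponding statement for the more stochastically increasing order is false. It is also shown that, within one such sample, two order statistics become less concordant as their ranks move outward.
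\end{abstract}

\section{Introduction}

Sorting independent observations makes them dependent. {\em Bickel} (1967) showed that the order statistics of an independent and identically distributed (i.i.d.) sample are nonnegatively correlated. {\em Boland et al.} (1996) showed that $X_{j:n}$ is right tail increasing in $X_{i:n}$, $i<j$, for arbitrary independent observations. The strength of the dependence is well understood in the i.i.d.\ case. There the copula of the order statistics does not involve the continuous parent distribution. {\em Av\'erous, Genest and Kochar} (2005) proved that the dependence within a pair weakens as the ranks move outward, a margin-free counterpart of a covariance inequality of {\em Tukey} (1958).

A second line of work concerns the effect of heterogeneity. {\em Sathe} (1988) found that, for independent exponential variables, the correlation between $X_{1:n}$ and $X_{j:n}$ is largest when the hazard rates are equal. Copula based comparisons of $(X_{1:n},X_{n:n})$ in the proportional hazard rates (PHR) model were obtained by {\em Dolati, Genest and Kochar} (2008) and {\em Genest, Kochar and Xu} (2009). Using a star ordering theorem of {\em Yu} (2016), {\em Kochar} (2022) proved that
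\begin{equation}\label{kochar}
(X_{j:n}|X_{1:n})\prec_{\rm SI}(Y_{j:n}|Y_{1:n}),\qquad 2\le j\le n,
\end{equation}
when the $X$'s follow the PHR model and the $Y$'s are i.i.d. Here $\prec_{\rm SI}$ is the more stochastically increasing (more SI) order.

These results suggest a principle: the more heterogeneous the sample, the less dependent its order statistics. However, each of them takes one sample to be i.i.d.\ and one order statistic to be the minimum. To state the principle one must know what ``more heterogeneous'' should mean. The customary answer, majorization of the hazard rates, makes it false (Example \ref{ex-maj}).

We identify the right notion and prove the principle for all the order statistics jointly, with no parametric model. Let $F_k$ and $G_k$ be the distribution functions of $X_k$ and $Y_k$, continuous and strictly increasing on a common support within each sample. Suppose that each sample increases in the hazard rate and the reversed hazard rate orders. This holds, after relabeling, in every PHR model and every monotone likelihood ratio family. Theorem \ref{main} says that
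\begin{equation}\label{het}
F_{k+1}\circ F_k^{-1}\le G_{k+1}\circ G_k^{-1},\qquad 1\le k<n,
\end{equation}
holds \emph{if and only if}, in every subsample, the order statistics of the $X$'s are less dependent than those of the $Y$'s in the supermodular order. Condition \eqref{het} is the ordering of experiments of {\em Lehmann} (1988). It says that an $X$ observation is more informative about its label $k$ than a $Y$ observation is. On this class of samples, therefore, the information order and the dependence order of the order statistics are the reverse of each other. Lehmann's order has been applied to order statistics by {\em Di Tillio, Ottaviani and S{\o}rensen} (2026) for a different purpose, namely to compare the information that order statistics of an i.i.d.\ sample carry about a common parameter.

For a single pair, our conclusion is the positive quadrant dependence order. This is weaker than more SI, so our theorem does not contain \eqref{kochar}. The weakening cannot be avoided in general, because the more SI comparison of two heterogeneous samples already fails for three exponential variables (Example \ref{ex-si}).

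Section 2 gives the definitions. Section 3 contains the main theorem and its strict form, a comparison of different ranks within one sample, the applications to the PHR and location models, and the counterexamples.

\section{Preliminaries}

The words increasing and decreasing are used in the weak sense. By a \emph{sample} we mean a vector $\bX=(X_1,\ldots,X_n)$, $n\ge2$, of independent random variables whose distribution functions $F_1,\ldots,F_n$ map a common open interval continuously and strictly increasingly onto $(0,1)$. We write $\bar F_k=1-F_k$. A second sample $\bY$ has distribution functions $G_1,\ldots,G_n$, possibly on another interval. The \emph{P--P functions} of the two samples are
\[
\phi_k=F_{k+1}\circ F_k^{-1},\qquad \gamma_k=G_{k+1}\circ G_k^{-1},\qquad 1\le k<n.
\]
They extend to increasing homeomorphisms of $[0,1]$.

\begin{defn}
The sample $\bX$ is \emph{hazard ordered} if $X_k\le_{hr}X_{k+1}$ and $X_k\le_{rh}X_{k+1}$ for each $k$, that is, if $\bar F_{k+1}/\bar F_k$ and $F_{k+1}/F_k$ are increasing. Equivalently,
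\begin{equation}\label{star}
\frac{1-\phi_k(u)}{1-u}\quad\mbox{and}\quad\frac{\phi_k(u)}{u}\quad\mbox{are increasing on }(0,1).
\end{equation}
\end{defn}

This implies $F_1\ge\cdots\ge F_n$. If the $X_k$ increase in the likelihood ratio order, then each $\phi_k$ is convex and \eqref{star} holds.

\begin{defn}
For two hazard ordered samples, $\bX$ is \emph{more heterogeneous} than $\bY$ if $\phi_k\le\gamma_k$ for $1\le k<n$.
\end{defn}

By composition, $F_l\circ F_k^{-1}\le G_l\circ G_k^{-1}$ then holds for all $k<l$. Hence both definitions are inherited by subsamples $\bX_I=(X_k:k\in I)$ and $\bY_I$. The least heterogeneous samples are the i.i.d.\ ones.

Let $H_i$ be the distribution function of $X_{i:n}$, and $h_i$ its density when one exists. The copula $C_{\bX}$ of the order statistics is the distribution of $(H_1(X_{1:n}),\ldots,H_n(X_{n:n}))$. Applying one continuous strictly increasing transformation to all the $X_k$ changes neither $C_{\bX}$ nor the $\phi_k$.

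\begin{defn}
A function $\Phi$ on $[0,1]^n$ is supermodular if $\Phi(u\vee v)+\Phi(u\wedge v)\ge\Phi(u)+\Phi(v)$. For copulas $C$ and $D$, we write $C\sm D$ if $\int\Phi\,dC\le\int\Phi\,dD$ for all continuous supermodular $\Phi$.
\end{defn}

This is the usual supermodular order; see {\em M\"uller and Scarsini} (2000). It is preserved under weak limits. The Bernstein polynomials of a supermodular function are supermodular, so it suffices to test polynomials $\Phi$ with $\partial_i\partial_j\Phi\ge0$ on $[0,1]^n$ for $i\ne j$.

The order passes to bivariate margins. There it is the pointwise inequality of copulas, called the positive quadrant dependence order and written $\pqd$. It therefore orders Kendall's $\tau$, Spearman's $\rho$ and every other concordance measure in the sense of {\em Scarsini} (1984), for every pair of coordinates.

\begin{defn}\label{def-si}
For a pair $(S,T)$, let $M_p$ be the conditional distribution function of $T$ given that $S$ equals its $p$th quantile. Define $M_p'$ in the same way for $(S',T')$. Then $(T|S)\prec_{\rm SI}(T'|S')$ means that $M'_q\circ (M'_p)^{-1}\le M_q\circ M_p^{-1}$ for $0<p\le q<1$.
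\end{defn}

Thus \eqref{het} is itself a more SI condition, with the label as the conditioning variable.

We record one elementary fact. Let $C$ be the copula of $(X_{i:n},X_{j:n})$, $i<j$, and let $s=H_i^{-1}(u)$ and $t=H_j^{-1}(v)$ with $u,v\in(0,1)$. Then $v-C(u,v)=P(X_{i:n}>s,\,X_{j:n}\le t)$. If $s<t$, all the observations lie in $(s,t]$ with positive probability. Hence
\begin{equation}\label{support}
C(u,v)<v\quad\Longleftrightarrow\quad H_i^{-1}(u)<H_j^{-1}(v).
\end{equation}

\section{Main results}

We shall deform one sample into the other and differentiate along the way, as in the proof of the inequality of {\em Slepian} (1962). The sign of the derivative comes from a correlation inequality for the label of an order statistic, which rests on two combinatorial lemmas.

Given positive weights $w_l$ on a finite set $E$, write $w^S=\prod_{l\in S}w_l$ and $e_m=\sum_{S\subset E,\,|S|=m}w^S$. Empty sums are zero. We abbreviate $S\cup\{l\}$ to $S+l$ and $S\setminus\{l\}$ to $S-l$. For $S\subset D\subset E$, put
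\[
\kappa(S,D)=\sum_{S'\subset D,\ |S'|=|S|}\frac{w^{S'}}{1+|S\setminus S'|}>0 .
\]
The first lemma is an explicit form of the monotonicity theorem of {\em Efron} (1965) for Bernoulli variables. For the underlying coupling see {\em Broman et al.} (2012).

\begin{lemma}\label{flow}
For every integer $m\ge0$ and all real functions $A,B$ on the subsets of $E$,
\begin{multline*}
e_m\sum_{|S|=m-1}w^SA(S)-e_{m-1}\sum_{|T|=m}w^TB(T)\\
=\sum_{l\in E}\ \sum_{S\subset E-l,\ |S|=m-1}w_l\,w^S\kappa(S,E-l)\,\{A(S)-B(S+l)\}.
\end{multline*}
\end{lemma}

\begin{proof}
Both sides vanish unless $1\le m\le|E|$. On the right, the coefficient of $w^SA(S)$ is $\sum_{l\notin S}w_l\kappa(S,E-l)$. Expand $\kappa$ and put $T'=S'+l$. Since $1+|S\setminus S'|=|T'\setminus S|$, this coefficient equals
\[
\sum_{|T'|=m}\ \sum_{l\in T'\setminus S}\frac{w^{T'}}{|T'\setminus S|}=e_m .
\]
The coefficient of $-w^TB(T)$ is
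\[
\sum_{l\in T}\kappa(T-l,E-l)=\sum_{|S'|=m-1}\ \sum_{l\in T\setminus S'}\frac{w^{S'}}{|T\setminus S'|}=e_{m-1}.\qedhere
\]
\end{proof}

Now fix $0\le m<n$ and consider the partitions $(L,\{K\},U)$ of $\{1,\ldots,n\}$ with $|U|=m$. Call a function $\Psi(L,U)$ of the partition \emph{monotone} if it does not decrease when $K$ changes places with a smaller element of $L$ or of $U$.

\begin{lemma}\label{key}
Let $r_k,w_k>0$, with $r_k$ increasing and $r_k/w_k$ decreasing in $k$. Choose the partition at random with probability proportional to $r_Kw^U$. If $\Psi$ is monotone and $c_1\le\cdots\le c_n$, then
\[
\Cov\{c_K,\Psi(L,U)\}\le0 .
\]
\end{lemma}

\begin{proof}
The hypotheses imply that $w_k$ is increasing. By linearity we may take $c_k=1\{k>d\}$. Let $N_k$ and $P_k$ be the sums of $w^U$ and of $w^U\Psi(L,U)$ over the partitions with $K=k$. The covariance is a negative multiple of
\[
\Delta=\sum_{k\le d<q}r_kr_q\,(N_qP_k-N_kP_q),
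\]
so we must show that $\Delta\ge0$.

Fix $k<q$ and let $E=\{1,\ldots,n\}\setminus\{k,q\}$. For $S,T\subset E$ with $|S|=m-1$ and $|T|=m$, let $A(S)$ be the value of $\Psi$ at $K=k$, $U=S+q$, and let $B(T)$ be its value at $K=q$, $U=T$. Put $\mathcal A=\sum w^SA(S)$ and $\mathcal B=\sum w^TB(T)$. Then
\[
N_k=e_m+w_qe_{m-1},\qquad N_q=e_m+w_ke_{m-1}.
\]
Exchanging $k$ and $q$ and using monotonicity gives
\[
P_k\ge\mathcal B+w_q\mathcal A,\qquad P_q\le\mathcal B+w_k\mathcal A .
\]
Therefore $N_qP_k-N_kP_q\ge(w_q-w_k)(e_m\mathcal A-e_{m-1}\mathcal B)$. By Lemma \ref{flow},
\begin{equation}\label{triples}
\Delta\ge\sum_{k\le d<q}\ \sum_{l\ne k,q}\ \sum_{\substack{S\subset D\\ |S|=m-1}}
w^S\kappa(S,D)\; r_kr_qw_l(w_q-w_k)\,(\Psi_{lq}-\Psi_{kl}),
\end{equation}
where $D=\{1,\ldots,n\}\setminus\{k,q,l\}$ and $\Psi_{xy}=\Psi((D\setminus S)+x,\,S+y)$.

Single terms of \eqref{triples} may be negative. We group the terms that have the same $S$ and the same unordered triple $\{k,q,l\}$. Each group has exactly two terms, and they share the positive factor $w^S\kappa(S,D)$, which we omit. Call the members of the triple $1<2<3$. Monotonicity gives
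\[
\Psi_{23}\ge\Psi_{13}\ge\Psi_{12},\qquad \Psi_{32}\ge\Psi_{12},\qquad \Psi_{23}\ge\Psi_{21}.
\]
One of the two terms has $(k,q,l)=(1,3,2)$. It equals $\alpha(\Psi_{23}-\Psi_{12})$, where $\alpha=r_1r_3w_2(w_3-w_1)$.

If the middle member of the triple exceeds $d$, the other term has $(k,q,l)=(1,2,3)$. It equals $\beta(\Psi_{32}-\Psi_{13})$, where $\beta=r_1r_2w_3(w_2-w_1)$. We have $0\le\beta\le\alpha$, because $r_2\le r_3$ and $w_3(w_2-w_1)\le w_2(w_3-w_1)$. The sum of the two terms is
\[
(\alpha-\beta)(\Psi_{23}-\Psi_{12})+\beta(\Psi_{23}-\Psi_{13})+\beta(\Psi_{32}-\Psi_{12})\ge0 .
\]

Otherwise the other term has $(k,q,l)=(2,3,1)$. It equals $\beta'(\Psi_{13}-\Psi_{21})$, where $\beta'=r_2r_3w_1(w_3-w_2)$. We have $0\le\beta'\le\alpha$, because $r_2w_1\le r_1w_2$ and $w_3-w_2\le w_3-w_1$. The sum is now
\[
(\alpha-\beta')(\Psi_{23}-\Psi_{12})+\beta'(\Psi_{23}-\Psi_{21})+\beta'(\Psi_{13}-\Psi_{12})\ge0 .
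\]
Hence $\Delta\ge0$.
\end{proof}

Let $K_i$ be the label of the $i$th order statistic, so that $X_{i:n}=X_{K_i}$. The next theorem says that, once the value of $X_{i:n}$ is known, a large label is evidence that all the other order statistics are small.

\begin{theorem}\label{label}
Let $\bX$ be hazard ordered, with continuous positive densities $f_k$ on its interval. Let $c_1\le\cdots\le c_n$, and let $\psi$ be a bounded measurable increasing function of $(X_{j:n}:j\ne i)$. Then, for every $s$ in the interval,
\[
\Cov(c_{K_i},\psi\mid X_{i:n}=s)\le0 .
\]
\end{theorem}

\begin{proof}
Let $L$ and $U$ be the sets of labels of the observations below and above $s$. Given $X_{i:n}=s$, the partition $(L,\{K_i\},U)$ has probability proportional to
\[
f_{K_i}(s)\prod_{l\in L}F_l(s)\prod_{l\in U}\bar F_l(s),
\]
and hence to $r_{K_i}w^U$, where
\begin{equation}\label{rw}
r_k=f_k(s)/F_k(s),\qquad w_k=\bar F_k(s)/F_k(s).
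\end{equation}
The reversed hazard rate $r_k$ is increasing in $k$, and the hazard rate $r_k/w_k$ is decreasing in $k$.

Given the partition as well, the other observations are independent. Their laws are those of $(X_l\mid X_l<s)$ for $l\in L$ and of $(X_l\mid X_l>s)$ for $l\in U$. Both laws increase stochastically with $l$, the first by the reversed hazard rate order and the second by the hazard rate order. So the conditional expectation $\Psi(L,U)$ of $\psi$ is monotone, and Lemma \ref{key} applies.
\end{proof}

Densities will not be assumed in the main theorem, thanks to the following approximation. Any increasing homeomorphisms $\phi_1,\ldots,\phi_{n-1}$ of $[0,1]$ are the P--P functions of the sample on $(0,1)$ defined by
\begin{equation}\label{standard}
F_1(x)=x,\qquad F_{k+1}=\phi_k\circ F_k .
\end{equation}
Call this sample \emph{polynomial} if each $\phi_k$ is a polynomial with positive derivative on $[0,1]$.

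\begin{lemma}\label{approx}
To each hazard ordered sample $\bX$ one can assign hazard ordered polynomial samples $\bX^{(N)}$ such that $C_{\bX^{(N)}}\to C_{\bX}$ weakly. The assignment preserves the relation ``more heterogeneous''.
\end{lemma}

\begin{proof}
After applying $F_1$ to all the observations, we may assume \eqref{standard}. Replace each $\phi=\phi_k$ by its Bernstein polynomial
\[
B_N\phi(u)=\sum_{r=0}^N\phi(r/N)\binom Nr u^r(1-u)^{N-r}.
\]
The operator $B_N$ preserves pointwise inequalities and the values at $0$ and $1$. Also $(B_N\phi)'>0$ on $[0,1]$, since $\phi$ is strictly increasing. If $J$ is binomial with parameters $N-1$ and $u$, then
\[
\frac{1-B_N\phi(u)}{1-u}=E\,\frac{1-\phi(J/N)}{1-J/N},\qquad
\frac{B_N\phi(u)}{u}=E\,\frac{\phi((J+1)/N)}{(J+1)/N}.
\]
As $J$ increases stochastically with $u$, condition \eqref{star} is preserved.

Finally, $B_N\phi_k\to\phi_k$ uniformly, so the distribution functions \eqref{standard} converge uniformly. The vectors of order statistics then converge in distribution, and their marginal distribution functions converge uniformly. Hence the copulas converge.
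\end{proof}

We come to the main result.

\begin{theorem}\label{main}
For hazard ordered samples $\bX$ and $\bY$ of size $n$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\bX$ is more heterogeneous than $\bY$.
\item[(b)] $C_{\bX_I}\sm C_{\bY_I}$ for every $I\subset\{1,\ldots,n\}$ with $|I|\ge2$. In particular, $C_{\bX}\sm C_{\bY}$.
\item[(c)] For $1\le k<n$,
\[
(X_k\wedge X_{k+1},\,X_k\vee X_{k+1})\pqd(Y_k\wedge Y_{k+1},\,Y_k\vee Y_{k+1}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). The hypotheses pass to subsamples, so it suffices to treat the full samples. By Lemma \ref{approx} we may assume that both are polynomial. For $0\le\delta\le1$, let $F^\delta_1,\ldots,F^\delta_n$ be given by \eqref{standard} with the P--P functions
\[
\phi_k^\delta=(1-\delta)\gamma_k+\delta\phi_k .
\]
Condition \eqref{star} is preserved by convex combinations. We thus have a path of hazard ordered samples from $\bY$, at $\delta=0$, to $\bX$, at $\delta=1$. Each $F_k^\delta(x)$ is a polynomial in $(\delta,x)$, and its density $f_k^\delta(x)$ is bounded away from zero on $[0,1]^2$.

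Take independent uniform variables $\xi_k$ and put $X_k^\delta=(F_k^\delta)^{-1}(\xi_k)$. Then
\[
\frac{d}{d\delta}X_k^\delta=c_k(X_k^\delta),\qquad
c_k(x)=-\frac{\partial_\delta F_k^\delta(x)}{f_k^\delta(x)},
\]
where we suppress the dependence of $c_k$ on $\delta$. Differentiating $F^\delta_{k+1}=\phi_k^\delta\circ F_k^\delta$ with respect to $\delta$ and to $x$, and using (a), we obtain
\begin{equation}\label{velocity}
c_{k+1}(x)-c_k(x)=\frac{(\gamma_k-\phi_k)(F_k^\delta(x))}{f_{k+1}^\delta(x)}\ge0 .
\end{equation}

Let $Z_i$ be the $i$th order statistic of $(X_1^\delta,\ldots,X_n^\delta)$, with label $K_i$, distribution function $H_i^\delta$ and density $h_i^\delta$. Let $\pi_k(s)$ be the probability that exactly $i-1$ of the $X_l^\delta$, $l\ne k$, are at most $s$. Now $H_i^\delta(s)$ is a polynomial in $F_1^\delta(s),\ldots,F_n^\delta(s)$ whose $k$th partial derivative is $\pi_k(s)$. Moreover, $P(K_i=k\mid Z_i=s)=\pi_k(s)f_k^\delta(s)/h_i^\delta(s)$. It follows that
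\[
\partial_\delta H_i^\delta(s)=-\sum_k\pi_k(s)f_k^\delta(s)c_k(s)
=-h_i^\delta(s)\,E\{c_{K_i}(s)\mid Z_i=s\}.
\]

Put $V_i=H_i^\delta(Z_i)$. This is a Lipschitz function of $\delta$ with a nonrandom constant. At each fixed $\delta$ there are almost surely no ties, and then
\[
\frac{dV_i}{d\delta}=h_i^\delta(Z_i)\Big[c_{K_i}(Z_i)-E\{c_{K_i}(Z_i)\mid Z_i\}\Big].
\]
Let $\Phi$ be a supermodular polynomial and $V=(V_1,\ldots,V_n)$. By dominated convergence,
\begin{equation}\label{derivative}
\frac{d}{d\delta}E\,\Phi(V)=\sum_{i=1}^n\int_0^1h_i^\delta(s)^2\,
\Cov\{c_{K_i}(s),\,\partial_i\Phi(V)\mid Z_i=s\}\,ds .
\end{equation}
Given $Z_i=s$, supermodularity makes $\partial_i\Phi(V)$ an increasing function of the other order statistics. By \eqref{velocity} and Theorem \ref{label}, every covariance in \eqref{derivative} is nonpositive. Hence $\int\Phi\,dC_{\bX}\le\int\Phi\,dC_{\bY}$.

(b)$\Rightarrow$(c). Take $I=\{k,k+1\}$.

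(c)$\Rightarrow$(a). Let $C\le D$ be the copulas of the two pairs in (c). Fix $a\in(0,1)$, and put $b=\phi_k(a)\le a$, $u=a+b-ab$ and $v=ab$. The point $F_k^{-1}(a)$ is both the $u$th quantile of $X_k\wedge X_{k+1}$ and the $v$th quantile of $X_k\vee X_{k+1}$. So $C(u,v)=v$ by \eqref{support}, and this forces $D(u,v)=v$.

Let $t$ be the $v$th quantile of $Y_k\vee Y_{k+1}$, and put $a'=G_k(t)$ and $b'=G_{k+1}(t)\le a'$. Then $a'b'=v$. Applying \eqref{support} to $D$ gives $a'+b'-a'b'\le u$, that is, $a'+v/a'\le a+v/a$. Both $a$ and $a'$ lie in $[\sqrt v,1]$, where $x+v/x$ is strictly increasing. Hence $a'\le a$ and $b'\ge b$, and
\[
\gamma_k(a)\ge\gamma_k(a')=b'\ge b=\phi_k(a).\qedhere
\]
\end{proof}

If $\phi_k=\gamma_k$ for all $k$, the two models differ only by the transformation $G_1^{-1}\circ F_1$, and $C_{\bX}=C_{\bY}$. Any other increase in heterogeneity is detected by every pair of order statistics.

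\begin{theorem}\label{strict}
Let $\bX$ and $\bY$ be hazard ordered, with $\bX$ more heterogeneous than $\bY$ and $\phi_k\not\equiv\gamma_k$ for some $k$. Then, for all $1\le i<j\le n$,
\[
\tau(X_{i:n},X_{j:n})<\tau(Y_{i:n},Y_{j:n}),\qquad
\rho(X_{i:n},X_{j:n})<\rho(Y_{i:n},Y_{j:n}).
\]
\end{theorem}

\begin{proof}
The copulas of the two pairs satisfy $C\le D$ by Theorem \ref{main}. Suppose that $C=D$. Transform each sample by the distribution function of its own $i$th order statistic. Then $X_{i:n}$ and $Y_{i:n}$ are both uniform. By \eqref{support} the copula determines $H_j\circ H_i^{-1}$, so $X_{j:n}$ and $Y_{j:n}$ also have the same distribution.

Choose $x$ for which the vectors $a=(F_k(x))_k$ and $b=(G_k(x))_k$ differ. Let $Q_r(p)$ be the probability of at least $r$ successes in independent trials with success probabilities $p\in(0,1)^n$. Then $Q_i(a)=Q_i(b)$ and $Q_j(a)=Q_j(b)$. All partial derivatives of $Q_i$ are positive, so $a-b$ has both positive and negative coordinates. The positive ones come first, because $a_k\le b_k$ implies $a_{k+1}=\phi_k(a_k)\le\gamma_k(b_k)=b_{k+1}$.

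By the implicit function theorem there is a bijection $g$ of $[0,1]$ with $g'>0$ such that $Q_i$ is constant along the path
\[
p(t)=b+t(a-b)^+-g(t)(a-b)^-,\qquad 0\le t\le1,
\]
which runs from $b$ to $a$. If coordinate $k$ rises and coordinate $l$ falls, then $k<l$, and $p_k(t)>b_k\ge b_l>p_l(t)$ for $t>0$. Put $y_r=p_r/(1-p_r)$, and let $e_m$ denote the elementary symmetric functions of the $y_r$ with $r\ne k,l$. Then
\[
\frac{\partial_kQ_j}{\partial_kQ_i}=\frac{e_{j-1}+y_le_{j-2}}{e_{i-1}+y_le_{i-2}}
<\frac{e_{j-1}+y_ke_{j-2}}{e_{i-1}+y_ke_{i-2}}=\frac{\partial_lQ_j}{\partial_lQ_i},
\]
since $y_l<y_k$ and, by Newton's inequalities, $e_{i-1}e_{j-2}>e_{i-2}e_{j-1}$. Together with $\sum_r p_r'\,\partial_rQ_i=0$, this gives $\sum_r p_r'\,\partial_rQ_j<0$. Hence $Q_j(a)<Q_j(b)$, a contradiction.

So $\{C<D\}$ is a nonempty open set. It lies in the region described by \eqref{support}, every nonempty open subset of which has positive $C$-measure. The result now follows from
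\[
\rho(D)-\rho(C)=12\iint(D-C)\,du\,dv,\qquad
\tau(D)-\tau(C)=4\int(D-C)\,d(C+D).\qedhere
\]
\end{proof}

Lemmas \ref{flow} and \ref{key} also compare different ranks within one sample. The following result is a heterogeneous version, in the PQD order, of the comparison obtained for i.i.d.\ samples by {\em Av\'erous, Genest and Kochar} (2005).

\begin{theorem}\label{ranks}
If $\bX$ is hazard ordered and $1\le i'\le i<j\le j'\le n$, then
\[
(X_{i':n},X_{j':n})\pqd(X_{i:n},X_{j:n}).
\]
\end{theorem}

\begin{proof}
The sample $(-X_n,\ldots,-X_1)$ is also hazard ordered. By reflection and transitivity it suffices to take $i'=i$ and $j'=j+1$. By Lemma \ref{approx} we may assume that $\bX$ is polynomial. Fix $s\in(0,1)$, let $N(t)$ be the number of observations not exceeding $t$, and for $i\le m<n$ put
\[
a_m(t)=P(X_{i:n}\le s\mid N(t)=m),\qquad b_m(t)=P(X_{i:n}\le s\mid X_{m+1:n}=t).
\]
Both are continuous in $t$. Both are averages, over sets $L$ of size $m$, of the probability $\Theta(L)$ that at least $i$ of the independent variables $(X_l\mid X_l<t)$, $l\in L$, are at most $s$. Define $r_k$ and $w_k$ by \eqref{rw} at the point $t$.

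Given $N(t)=m$, the set $L$ has probability proportional to $1/w^L$. Since $\Theta$ increases under inclusion, Lemma \ref{flow} with weights $1/w_l$ and $A=B=\Theta$ gives $a_{j-1}\le a_j$.

Next adjoin a label $n+1$, with $w_{n+1}=Mw_n$ and $r_{n+1}=Mr_n$ for some $M\ge1$. In the definition of $\Theta$, give this label the law of $(X_n\mid X_n<t)$. Apply Lemma \ref{key} to the partitions of $\{1,\ldots,n+1\}$ with $|L|=m$, taking $\Psi=-\Theta(L)$. We get
\[
a_m=E\{\Theta(L)\mid K=n+1\}\ge E\{\Theta(L)\mid K\le n\}.
\]
As $M\to\infty$, the probability that $n+1\in U$ given $K\le n$ tends to one, so the right side tends to $b_m$. We conclude that
\begin{equation}\label{ab}
b_{j-1}\le a_{j-1}\le a_j,\qquad b_j\le a_j .
\end{equation}

Finally, let $W_p$ equal $X_{j:n}$ with probability $p$ and $X_{j+1:n}$ otherwise, the choice being independent of $\bX$. Fix $v\in(0,1)$ and let $t=t(p)$ be the $v$th quantile of $W_p$. Differentiating $pH_j(t)+(1-p)H_{j+1}(t)=v$ gives
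\[
P(N(t)=j)+\{ph_j(t)+(1-p)h_{j+1}(t)\}\,t'=0 .
\]
Thus $t'<0$, and by \eqref{ab},
\[
\frac{d}{dp}P(X_{i:n}\le s,\,W_p\le t)
=P(N(t)=j)\,a_j+\{ph_jb_{j-1}+(1-p)h_{j+1}b_j\}\,t'\ge0 .
\]
At $p=0$ and $p=1$, the probability being differentiated is the value of the respective copula at $(H_i(s),v)$.
\end{proof}

We now specialize to the PHR model.

\begin{corollary}\label{phr}
Let the samples $\bX$ and $\bY$ have survival functions $\bar F^{\lambda_k}$ and $\bar G^{\mu_k}$, where $\lambda_1\ge\cdots\ge\lambda_n>0$ and $\mu_1\ge\cdots\ge\mu_n>0$. Then $C_{\bX_I}\sm C_{\bY_I}$ for every subsample if and only if
\begin{equation}\label{ratio}
\lambda_k/\lambda_{k+1}\ge\mu_k/\mu_{k+1},\qquad 1\le k<n .
\end{equation}
If, in addition, one of these inequalities is strict, then $\tau$ and $\rho$ are strictly smaller for $(X_{i:n},X_{j:n})$ than for $(Y_{i:n},Y_{j:n})$, for all $i<j$.
\end{corollary}

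\begin{proof}
Here $\phi_k(u)=1-(1-u)^{\lambda_{k+1}/\lambda_k}$, which is convex in $u$ and increasing in the exponent. The same holds for $\gamma_k$. Apply Theorems \ref{main} and \ref{strict}.
\end{proof}

For instance, let $\lambda_k=e^{\beta z_k}$, as in Cox regression, with known covariates $z_k$ that are not all equal. The copula of the ordered failure times then decreases in the supermodular order as $\beta$ grows on $[0,\infty)$. Kendall's $\tau$ of any one pair decreases strictly. It therefore determines $\beta\ge0$, although neither the baseline nor the identities of the failed components are known.

Theorem \ref{main} also compares samples from different families.

\begin{corollary}
We have $C_{\bX}\sm C_{\bY}$ in each of the following cases.
\begin{enumerate}
\item[(i)] $F_k(x)=F(x-\theta_k)$ and $G_k(x)=G(x-\eta_k)$, where $F$ and $G$ have support $\mathbb R$, the functions $F,\bar F,G,\bar G$ are log-concave, $F\le_{disp}G$ (that is, $G^{-1}-F^{-1}$ is increasing), and $\theta_{k+1}-\theta_k\ge\eta_{k+1}-\eta_k\ge0$ for all $k$.
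\item[(ii)] The sample $\bX$ increases in the likelihood ratio order and $Y_k=X_k+\varepsilon_k$, where the errors are i.i.d., independent of $\bX$, and have a positive log-concave density on $\mathbb R$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Log-concavity makes both samples hazard ordered. The function $F(F^{-1}(u)-d)$ decreases in $d$. For $d\ge0$ it is at most $G(G^{-1}(u)-d)$, by the dispersive order. Hence $\phi_k\le\gamma_k$.

(ii) Convolution with a log-concave density preserves the likelihood ratio order ({\em Karlin}, 1968), so $\bY$ is hazard ordered. Since $\phi_k$ is convex, Jensen's inequality gives
\[
G_{k+1}(y)=E\,\phi_k(F_k(y-\varepsilon_1))\ge\phi_k(G_k(y)).
\]
Thus $\gamma_k\ge\phi_k$.
\end{proof}

We end with three examples that mark the limits of these results.

\begin{example}\label{ex-maj}
\emph{Majorization cannot replace \eqref{ratio}.} Take exponential samples with rates $\lambda=(2-\varepsilon,\varepsilon,\varepsilon)$ and $\mu=(1,1,\varepsilon)$, where $0<\varepsilon<1$. Then $\lambda$ majorizes $\mu$. As $\varepsilon\to0$, with probability tending to one,
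\[
(X_{2:3},X_{3:3})=(X_2\wedge X_3,\,X_2\vee X_3),\qquad (Y_{2:3},Y_{3:3})=(Y_1\vee Y_2,\,Y_3).
\]
Hence $\tau(X_{2:3},X_{3:3})$ tends to $1/3$, the value for two i.i.d.\ observations, whereas $\tau(Y_{2:3},Y_{3:3})\to0$.
\end{example}

\begin{example}\label{ex-si}
\emph{Condition \eqref{ratio} does not imply the more SI order.} Take exponential samples with rates $(\ell,2,1)$, where $\ell=4$ for $\bX$ and $\ell=3$ for $\bY$. Then \eqref{ratio} holds. With $z=e^{-s}$, the middle order statistic has survival function $z^3+z^{\ell+1}+z^{\ell+2}-2z^{\ell+3}$. Given that it equals $s$, the maximum exceeds $t$ with probability $Re^{-t}+O(e^{-2t})$ as $t\to\infty$. Here
\[
R=\frac{2z^2+\ell z^\ell-(\ell+2)z^{\ell+2}}{3z^3+(\ell+1)z^{\ell+1}+(\ell+2)z^{\ell+2}-2(\ell+3)z^{\ell+3}}
\]
is the density of the larger of the first two observations divided by the density of the middle order statistic. Regard $R$ as a function of the quantile level $p$ of $s$, and write $p=1-\zeta^3$. As $\zeta\to0$, we have $\zeta=z\{1+z^{\ell-2}/3+O(z^{\ell-1})\}$, and so
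\[
R(p)=\frac{2}{3\zeta}\Big\{1+\frac{\ell}{6}\,\zeta^{\ell-2}+O(\zeta^{\ell-1})\Big\},
\qquad \frac{R_{\bY}(p)}{R_{\bX}(p)}=1+\frac\zeta2+O(\zeta^2).
\]
In the notation of Definition \ref{def-si}, $1-M_q\circ M_p^{-1}(u)\sim(1-u)R(q)/R(p)$ as $u\to1$. Therefore $(X_{3:3}|X_{2:3})\prec_{\rm SI}(Y_{3:3}|Y_{2:3})$ would force $R_{\bY}/R_{\bX}$ to be increasing in $p$. But this ratio tends to $1$ from above as $p\to1$.
\end{example}

\begin{example}
\emph{Neither of the two hazard orders suffices alone.} Let $\bar G_1(x)=e^{-x-x^2}$ and $\bar G_2(x)=e^{-x}$ for $x>0$. The hazard rates are strictly ordered. Since $G_2/G_1<1$ and $G_2/G_1\to1$ at the origin, there are $0<s<t$ with $G_2(s)G_1(t)>G_1(s)G_2(t)$. Let $\chi\ge0$ be smooth, with compact support in $(s,\infty)$ and $\chi(t)=1$. Put
\[
F_1=G_1e^{\varepsilon\chi},\qquad F_2=G_2e^{-\varepsilon\chi}.
\]
For small $\varepsilon>0$ these define a sample with $X_1\le_{hr}X_2$, and \eqref{het} holds because $F_1\ge G_1$ and $F_2\le G_2$. The levels $u=P(X_{1:2}\le s)$ and $v=P(X_{2:2}\le t)$ do not depend on $\varepsilon$, and
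\[
C_{\bX}(u,v)=v-\{G_1(t)e^{\varepsilon}-G_1(s)\}\{G_2(t)e^{-\varepsilon}-G_2(s)\}.
\]
The derivative at $\varepsilon=0$ is $G_2(s)G_1(t)-G_1(s)G_2(t)>0$. Hence $C_{\bX}(u,v)>C_{\bY}(u,v)$ for small $\varepsilon>0$. Reflection gives the same failure for samples that increase only in the reversed hazard rate order.
\end{example}

\end{document}
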